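\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hN}{\hat N}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Second-order coding rates for nondegenerate bosonic Gaussian channels with entanglement and quantum feedback, under a photon cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entanglement-assisted capacity of a bosonic Gaussian channel has been known for over twenty years. We determine the next term in the expansion of the optimal code size at fixed error probability, under a hard cap on the total number of transmitted photons. The result covers every multimode Gaussian channel, phase-sensitive or not, that is nondegenerate: every input displacement is visible at the output, and every output quadrature carries some noise. For $n$ channel uses, the Gaussian approximation is exact up to $o(\sqrt n)$, and it remains exact when unlimited quantum feedback is allowed. The dispersion is strictly smaller than the mutual information variance of the optimal input, by the photon-number variance times the squared slope of the capacity. The converse uses no symmetry among the channel uses. It combines a one-shot bound on an analytic continuation of the success amplitude with an estimate on overlaps between slightly perturbed runs of the protocol.
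\end{abstract}

\section{Introduction}

Entanglement shared in advance increases the rate at which classical messages can be sent over an optical link. Bennett \textit{et al}.\ identified the assisted capacity with the maximal quantum mutual information \cite{BSST}. Holevo and Werner evaluated this quantity for bosonic Gaussian channels \cite{HW}, and Holevo proved the coding theorem under an energy constraint \cite{Hol04}. The relative gain from entanglement is unbounded for weak signals in strong noise, which has made it a practical goal \cite{SZZ}. For finite-dimensional channels, Bowen showed that a noiseless quantum channel from receiver to sender gives no further gain in capacity \cite{Bow}, and Cooney \textit{et al}.\ proved the corresponding strong converse \cite{CMW}.

Capacity says little about a block of finite length. Wilde, Renes, and Guha began the second-order analysis of bosonic channels with an achievable rate for unassisted communication over the pure-loss channel \cite{WRG}. They asked for a converse, for an extension to noisy channels, and for the second-order asymptotics with shared entanglement. Mahmood, Wagner, and Wilde recently settled the unassisted problem for phase-insensitive channels, under constraints on the mean and variance of the photon number \cite{MWW}. The present paper concerns the assisted problem.

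In finite dimensions, Datta \textit{et al}.\ proved an achievable second-order rate governed by the mutual information variance, and conjectured that it is optimal \cite{DTW}. That conjecture has now been addressed in \cite{BC,SO}. Oskouei \textit{et al}.\ extended the achievable rate to infinite dimensions with a mean energy constraint \cite{OMW}. We know of no matching converse for a noisy bosonic channel. Feedback adds a further question, since for classical channels it can improve the second-order term while leaving the capacity unchanged \cite{WSA}. Fong and Tan showed that it does not do so for the classical Gaussian channel with a peak power constraint \cite{FT}.

Let $M^*_{\rm ea}(n,N_S,\varepsilon)$ be the largest number of messages that can be sent with shared entanglement over $n$ uses of a channel, with average error at most $\varepsilon$ and at most $nN_S$ photons in total. Let $M^*_{\rm fb}(n,N_S,\varepsilon)\ge M^*_{\rm ea}(n,N_S,\varepsilon)$ be the same quantity when quantum feedback is also allowed. Section~\ref{sec:protocols} gives the precise definitions. All logarithms are natural, and $\Phi$ is the standard normal distribution function.

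\section{Summary of Results}

A Gaussian channel $\mathcal N$ between systems $A$ and $B$ of finitely many modes acts on mean vectors and covariance matrices as
\begin{equation}
x\mapsto Xx,\qquad \gamma\mapsto X\gamma X^T+Y,
\end{equation}
up to a fixed displacement that the receiver can undo. We call it \emph{nondegenerate} if $X$ is injective and $Y$ is positive definite. Every single-mode phase-insensitive channel with nonzero gain is nondegenerate, except for the noiseless one.

For an input $\rho$ with purification $\phi_{RA}$, put $\rho_{RB}=\mathcal N(\phi_{RA})$. Let $C(N_S)$ be the maximum of the mutual information $I(R;B)$ over centered Gaussian inputs with $\Tr\rho\hN\le N_S$, where $\hN$ is the photon-number operator of $A$. This is the assisted capacity \cite{HW,Hol04}. We will see that the maximizer $\rho$ is unique and that $C$ is differentiable. Define
\begin{align}
v_{\rm mi}&\equiv\Tr\left\{\rho_{RB}\left[\log\rho_{RB}-\log(\rho_R\otimes\rho_B)-C(N_S)\right]^2\right\},\\
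v&\equiv v_{\rm mi}-C'(N_S)^2\,\Var_\rho(\hN).\label{eq:v}
\end{align}

\begin{theorem}\label{thm:main}
Let $\mathcal N$ be a nondegenerate Gaussian channel, let $N_S>0$, and let $\varepsilon\in(0,1)$. Then $0\le v<v_{\rm mi}$, and for both $M^*=M^*_{\rm ea}$ and $M^*=M^*_{\rm fb}$,
\begin{equation}
\log M^*(n,N_S,\varepsilon)=nC(N_S)+\sqrt{nv}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).\label{eq:main}
\end{equation}
\end{theorem}

Thus quantum feedback does not improve the second-order term. For $\varepsilon<1/2$, the rate in \eqref{eq:main} is better than the one governed by $v_{\rm mi}$, even though a cap is more restrictive than a mean constraint. For the pure-loss channel with transmissivity $\eta\in(0,1)$, we obtain
\begin{equation}
v=\eta(1-\eta)N_S\left[\log\left(1+\frac1{\eta N_S}\right)+\log\left(1+\frac1{(1-\eta)N_S}\right)\right]^2.\label{eq:loss}
\end{equation}

The subtraction in \eqref{eq:v} has counterparts for classical channels with a cost \cite{KV} and for unassisted phase-insensitive channels \cite{MWW}. Here the optimal input need not commute with $\hN$. Moreover, the reduction to photon-number sectors in \cite{MWW} relies on phase symmetry, and the converse in \cite{BC} uses permutation symmetry. A feedback protocol over a phase-sensitive channel has neither.

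We argue instead by running the given protocol on a family of isometries $V_t$, where $V_0$ dilates the channel. The successful part of the final vector extends analytically in $t$. A large code size forces it to decay in the imaginary direction, which confines its Fourier spectrum to a half-line. For real $t$ of order $n^{-1/2}$, we show that its Gram kernel is dominated by the characteristic function of a normal variable. The success probability is then at most the normal measure of the half-line.

Several ideas are borrowed. Comparison with a replacer channel is central to \cite{CMW}, and complex interpolation is a familiar tool for R\'enyi divergences \cite{Bei}. Choosing $V_t$ so that $V_0^\dagger V_t$ has no first-order term is the standard device for bounding adaptive strategies in noisy quantum metrology \cite{FI,DM}. Step~3 of our converse is modeled on the classical device of stopping a martingale by its accumulated variance. The coding theorem uses position-based coding \cite{AJW,OMW} and a test in the style of Li \cite{Li}.

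Section~\ref{sec:prelim} collects definitions and lemmas. Section~\ref{sec:oneshot} proves the one-shot bound, Section~\ref{sec:second} proves Theorem~\ref{thm:main}, and Section~\ref{sec:app} evaluates it for the usual optical channels.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian channels}

By a \emph{quadratic operator} we mean a real symmetric quadratic form in the quadratures plus a real constant. Any such $G$ satisfies $|G|\le {\rm const}\cdot(\hN+1)$. Algebraic identities between unbounded operators are understood on Schwartz vectors. We write $\{G\le a\}$ for a spectral projection or for its range.

The channel has a Stinespring isometry $V:A\to BE$ of the form $V\varphi=U(\varphi\otimes|0\rangle)$, where $U$ is a Gaussian unitary without displacement and $|0\rangle$ is an ancillary vacuum \cite{Hbook}. If a faithful centered Gaussian input leaves a normal mode of $B$ or $E$ in the vacuum, then every input does. We ignore such modes. For each faithful centered Gaussian input $\rho$, the operators
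\begin{equation}
Q_A\equiv-\log\rho,\qquad Q_B\equiv-\log\rho_B,\qquad Q_E\equiv-\log\rho_E,\qquad K\equiv Q_B-Q_E
\end{equation}
are then quadratic. For a second input $\rho'$ we write $Q_A'$, $K'$, and so on.

\begin{lemma}\label{lem:env}
Every quadratic operator $D$ on $A$ equals $V^\dagger G_DV$ for some quadratic operator $G_D$ on $E$.
\end{lemma}

\begin{proof}
Write the symplectic matrix of $U$ as $S=\left(\begin{smallmatrix}X&Z\\X_E&Z_E\end{smallmatrix}\right)$, so that $Y$ is proportional to $ZZ^T$. It suffices to show that $X_E$ is injective. If $X_Ex=0$, then $S(x,0)=(Xx,0)$. The identity $S^T\Omega S=\Omega$ then gives $Z^T\Omega Xx=0$. Since $Y>0$, we have $Xx=0$, and so $x=0$.
\end{proof}

\subsection{Protocols and the photon cap}\label{sec:protocols}

In a feedback protocol, the parties share a state independent of a uniformly distributed message in $\{1,\dots,M\}$. Before each channel use, the sender applies an operation that may depend on the message. After each use, the receiver applies an operation and may return any quantum system noiselessly. Finally he guesses the message. An entanglement-assisted code is a protocol in which nothing is returned.

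Purifying everything, we obtain a unit vector $\Psi_1$ on $A_1F_1$, isometries $U_i:B_iF_i\to A_{i+1}F_{i+1}$ with $A_{n+1}$ trivial, and a projection $T$ on $F_{n+1}$ that tests whether the guess is correct. The register $F_i$ holds the message and all memories. If an operator $\tilde V:A\to BE$ is used in place of $V$ in every round, we write $\Psi_i[\tilde V]$ for the vector just before round $i$ and $\Psi[\tilde V]\equiv\Psi_{n+1}[\tilde V]$ for the final vector. The success probability is $\|T\Psi[V]\|^2$. Operators on past environments commute with $T$ and with all later steps. If the channel is replaced by a device whose output does not depend on its input, the success probability is $1/M$.

\begin{definition}
A protocol obeys the \emph{photon cap} $L$ if the following holds. Replace the channel by a device that counts the photons in each input, discards it, and hands the receiver an arbitrarily chosen state. Then the counts add up to at most $L$ with probability one.
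\end{definition}

The quantities $M^*_{\rm ea}$ and $M^*_{\rm fb}$ are defined with $L=\lfloor nN_S\rfloor$. Without feedback, the definition says that the transmitted state is supported on at most $L$ photons. With feedback, it is the analogue of the classical requirement that the power constraint hold for every noise realization.

\begin{lemma}\label{lem:budget}
Suppose a protocol obeys the cap $L$. For every $\tilde V$, the vector $\Psi_i[\tilde V]$ has at most $L$ photons in $A_i$. If $\tilde V$ is an isometry, then $\sum_{i=1}^n\langle\Psi_i[\tilde V]|\hN|\Psi_i[\tilde V]\rangle\le L$.
\end{lemma}

\begin{proof}
Let $\mathcal S_{i,m}$ be the set of vectors of $F_i$ for which the counts in rounds $i+1,\dots,n$ add up to at most $m$, whatever pure states are handed over in rounds $i,\dots,n$. It is the common kernel of a family of bounded maps, hence a closed subspace, and it increases with $m$. Define an observable $\hat L_i$ with values in $\{0,\dots,L+1\}$ by $\{\hat L_i\le m\}=\mathcal S_{i,m}$ for $m\le L$. Expanding in the number basis of the next input shows that $\Psi_1\in\{\hN+\hat L_1\le L\}$, and that $U_i$ maps $\{\hat L_i\le m\}$ into $\{\hN+\hat L_{i+1}\le m\}$ for $m\le L$. Since $\tilde V$ does not act on $F_i$, the first claim follows by induction. For an isometry we also get $\langle\hN+\hat L_{i+1}\rangle_{i+1}\le\langle\hat L_i\rangle_i$, which telescopes.
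\end{proof}

For a bounded operator $O$ on $A$, define
\begin{equation}
\|O\|_L\equiv\left\|(\hN+1)^{-1/2}\{\hN\le L\}\,O\,\{\hN\le L\}(\hN+1)^{-1/2}\right\|.
\end{equation}
By Lemma~\ref{lem:budget} and the Cauchy--Schwarz inequality, any two isometries satisfy
\begin{equation}
\sum_{i=1}^n\left|\langle\Psi_i[\tilde V]|O|\Psi_i[\tilde V']\rangle\right|\le(L+n)\|O\|_L.\label{eq:sum}
\end{equation}
If $O=O(w)$ depends on the value $w$ of an observable of the past environments, the same holds with $\sup_w\|O(w)\|_L$. So an error $o(1/n)$ per round in this seminorm is negligible, even if a single round carries most of the photons.

\subsection{The optimal input}

\begin{lemma}\label{lem:opt}
Let $\mathcal N$ be nondegenerate and let $N_S>0$.
\begin{enumerate}
\item The Gaussian maximizer $\rho$ is unique and faithful, and $\Tr\rho\hN=N_S$. The derivative $\lambda\equiv C'(N_S)$ exists and is positive. With $c\equiv C(N_S)-\lambda N_S$,
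\begin{equation}
Q_A+V^\dagger KV=\lambda\hN+c.\label{eq:kkt}
\end{equation}
\item Let $D$ be quadratic with $\Tr\rho D=0$, and let $\delta>0$. There exist $\mu>0$, a faithful centered Gaussian state $\rho'$, and $c'\le c+\mu\delta/2$ such that
\begin{equation}
Q_A'+V^\dagger K'V=\lambda\hN+\mu D+c'.\label{eq:kkt2}
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:opt}. From now on $\rho$ is the maximizer and $C\equiv C(N_S)$. Define
\begin{equation}
\Delta\equiv(I-VV^\dagger)KV,\qquad W\equiv\Delta^\dagger\Delta\ge0.
\end{equation}
The operator $W$ is quadratic. Indeed, the part of $U^\dagger KU(\varphi\otimes|0\rangle)$ orthogonal to the ancillary vacuum consists of one-photon terms linear in the input quadratures and two-photon terms with constant coefficients.

Let $\phi$ purify $\rho$ with $\rho_R$ faithful, and put $Q_R\equiv-\log\rho_R$ and $J\equiv Q_R+K-C$. Since $Q_R\phi=Q_A\phi$, equation \eqref{eq:kkt} gives the orthogonal decomposition
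\begin{equation}
JV\phi=\Delta\phi+\lambda V(\hN-N_S)\phi.\label{eq:split}
\end{equation}
The operators $Q_E$ and $-\log\rho_{RB}$ agree on $V\phi$, so $\|JV\phi\|^2=v_{\rm mi}$. Therefore
\begin{equation}
v=\Tr\rho W\ge0.\label{eq:vW}
\end{equation}
Also $v<v_{\rm mi}$, because $\lambda>0$ and $\rho$ is faithful.

\subsection{Two analytic lemmas}

The \emph{symbol} of a bounded operator $O$ on $A$ is its coherent-state expectation $\langle\alpha|O|\alpha\rangle$. We use the following consequence of the formula for Gaussian unitaries in the Bargmann representation \cite[Chapter~4]{Fol}. If $G_1,\dots,G_k$ are quadratic operators on $A$ and the ancilla, then for small $\epsilon\in\mathbb R^k$,
\begin{equation}
\langle\alpha,0|e^{i\epsilon_1G_1}\cdots e^{i\epsilon_kG_k}|\alpha,0\rangle=\exp q_\epsilon(\bar\alpha,\alpha).\label{eq:symbol}
\end{equation}
Here $q_\epsilon$ is a complex quadratic form plus a constant, with coefficients that are analytic in $\epsilon$ and vanish at $\epsilon=0$. By analytic continuation from the imaginary axis, the symbol of $e^{\zeta W}$ has the same form for small $\zeta$ with $\operatorname{Re}\zeta\le0$.

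\begin{lemma}\label{lem:symbol}
Let $L=O(n)$. Suppose bounded operators $O_n,O_n'$ have symbols $e^{q},e^{q'}$, where $q,q'$ are quadratic forms plus constants, with coefficients $O(1/n)$. If the coefficients of $q-q'$ are $O(n^{-3/2})$, then $\|O_n-O_n'\|_L=O(n^{-3/2})$.
\end{lemma}

\begin{proof}
Between vectors with at most $L$ photons, an operator agrees with the normally ordered power series of its symbol. A normally ordered monomial of degree $2d\ge2$ has $\|\cdot\|_L\le L^{d-1}$. To see this, let the creation operators act to the left and use $\|a_{j_1}\cdots a_{j_l}\varphi\|\le\|\hN^{l/2}\varphi\|$. If the monomial contains only one kind of operator, move one factor to the other side and use $\|a_j^\dagger\varphi\|\le\|(\hN+1)^{1/2}\varphi\|$.

The constant term of $e^q-e^{q'}$ is $O(n^{-3/2})$. For a constant $b$, its coefficients of degree $2d\ge2$ have absolute sum at most $bn^{-3/2}(b/n)^{d-1}/(d-1)!$. Summing over $d$ gives $bn^{-3/2}e^{bL/n}$.
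\end{proof}

\begin{lemma}\label{lem:hardy}
Let $\theta_n$ be continuous on the strip $0\le\im t\le R_n$ and analytic in its interior, where $R_n\to\infty$. Suppose that $|\theta_n(t)|\le e^{-r\im t}$ there, and that $\theta_n(t)\to\int e^{itz}\nu(dz)$ for all real $t$, where $\nu$ is a finite complex measure. Then $\nu$ is supported on $[r,\infty)$.
\end{lemma}

\begin{proof}
Let $f(z)=\int\hat f(t)e^{itz}dt$ be smooth with compact support in $(-\infty,r']$, where $r'<r$. Integration by parts gives $|\hat f(t+iy)|\le{\rm const}\cdot e^{r'y}/(1+t^2)$ for real $t$ and $y\ge0$. Shifting the contour to height $R_n$ shows that $\int\hat f\theta_n\,dt\to0$. By dominated convergence, this limit is $\int f\,d\nu$.
\end{proof}

\section{A one-shot converse for feedback protocols}\label{sec:oneshot}

\begin{theorem}\label{thm:oneshot}
Consider a feedback protocol with $M$ messages that obeys the cap $L$. Let $\rho'$ be a faithful centered Gaussian state, let $\lambda\ge0$, and let $u_A,u_B,u_E$ be unitaries. For real $t$ define
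\begin{equation}
V'_t\equiv(u_B\otimes u_E)\,e^{itK'}\,V\,e^{itQ_A'}\,u_A\,e^{-it\lambda\hN}.
\end{equation}
Then $t\mapsto T\Psi[V_t']$ extends to a vector function $\Theta$ that is weakly continuous on $0\le\im t\le1/2$, is analytic in the interior, and satisfies
\begin{equation}
\|\Theta(t)\|\le\left(e^{\lambda L}/M\right)^{\im t}.\label{eq:oneshot}
\end{equation}
\end{theorem}

\begin{proof}
The unitaries $u_E$ can be applied at the end, so we omit them.

\textbf{Continuation.} Write $\rho_E'=\sum_kp_k|k\rangle\langle k|$, and let $\Pi_m$ project onto the first $m$ eigenvectors. With $z=-it$, let $\Theta_m(t)\equiv T\Psi[V'_{t,m}]$, where
\begin{equation}
V'_{t,m}\equiv\left(u_B(\rho_B')^z\otimes\Pi_m(\rho_E')^{-z}\right)V(\rho')^zu_A\,e^{z\lambda\hN}\{\hN\le L\}.
\end{equation}
Each factor is uniformly bounded and strongly continuous on the strip, and analytic in its interior. Hence $\Theta_m$ is bounded, continuous, and analytic in the interior. For real $t$, Lemma~\ref{lem:budget} gives $\Theta_m(t)=\Pi_m^{\otimes n}T\Psi[V'_t]$, which has norm at most one.

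\textbf{The upper edge.} Let $\operatorname{Re}z=1/2$. The operators $N_k\equiv p_k^{-z}\langle k|V(\rho')^zu_A$ from $A$ to $B$ satisfy $\Tr N_k^\dagger N_l=\delta_{kl}$. Complete them to an orthonormal basis of the Hilbert--Schmidt operators. Summed over such a basis, $\sum_kN_k\omega N_k^\dagger=(\Tr\omega)I_B$. The map $\omega\mapsto\Tr_EV'_{t,m}\omega V_{t,m}'^\dagger$ is therefore dominated, in the completely positive order, by
\begin{equation}
\omega\mapsto\sum_{j\le L}e^{\lambda j}\Tr\left[\{\hN=j\}\omega\right]u_B\rho_B'u_B^\dagger.
\end{equation}
Apply this domination in every round, and consider the run in which each input is counted and replaced by $u_B\rho_B'u_B^\dagger$. If $j_1,\dots,j_n$ are the counts in that run, then
\begin{equation}
\|\Theta_m(t)\|^2\le\E\left[1_{\rm success}\,e^{\lambda(j_1+\dots+j_n)}\right]\le e^{\lambda L}/M.
\end{equation}
The three-lines theorem now gives \eqref{eq:oneshot} for $\Theta_m$.

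\textbf{Removing the truncation.} We have $\Theta_m=\Pi_m^{\otimes n}\Theta_{m'}$ for $m'\ge m$, and the norms are uniformly bounded. So $\Theta(t)\equiv\lim_m\Theta_m(t)$ exists and obeys \eqref{eq:oneshot}. For every vector $\xi$, the functions $\langle\xi|\Theta_m(t)\rangle=\langle\Pi_m^{\otimes n}\xi|\Theta(t)\rangle$ converge uniformly on the strip. This gives weak continuity and analyticity.
\end{proof}

\section{Second-order coding rates for Gaussian channels}\label{sec:second}

Throughout this section, $Z$ is a centered normal variable of variance $v$, with $Z=0$ if $v=0$.

\subsection{Converse}

Fix $r\in\mathbb R$. Suppose that, along a sequence $n\to\infty$, we are given feedback protocols with error at most $\varepsilon$, cap $L=\lfloor nN_S\rfloor$, and
\begin{equation}
\log M\ge nC+r\sqrt n.\label{eq:size}
\end{equation}
We show that $r\le\sqrt v\,\Phi^{-1}(\varepsilon)$.

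\medskip
\textbf{Step 1: Success requires a typical environment.} Call a sequence of isometries $\tilde V=(u_B\otimes u_E)Vu_A$ a \emph{small perturbation} if each unitary is a product of a fixed number of factors $e^{i\epsilon_kG_k}$, with fixed quadratic $G_k$ and real $\epsilon_k=O(n^{-1/2})$. For a quadratic $D$ on $A$, let $\overline G_D$ be the average of $G_D$ over the $n$ environments.

\begin{lemma}\label{lem:typical}
Assume \eqref{eq:size}. For every small perturbation $\tilde V$, quadratic $D$, and $\delta>0$,
\begin{equation}
\left\|\left\{|\overline G_D-\Tr\rho D|\ge\delta\right\}T\Psi[\tilde V]\right\|\to0.
\end{equation}
\end{lemma}

\begin{proof}
Subtract a constant so that $\Tr\rho D=0$. Since we may replace $D$ and $G_D$ by their negatives, it suffices to treat $P\equiv\{\overline G_D\le-\delta\}$. Take $\mu,\rho',c'$ from Lemma~\ref{lem:opt}, and set
\begin{equation}
V'_t\equiv e^{-it(\mu G_D+c')/n}(u_B\otimes u_E)\,e^{itK'/n}\,V\,e^{itQ_A'/n}\,u_A\,e^{-it\lambda\hN/n}.
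\end{equation}
The factors on the far left combine into $e^{-it(\mu\overline G_D+c')}$ acting on the final vector. For $\im t\ge0$, this operator has norm at most $e^{(c'-\mu\delta)\im t}$ on the range of $P$. By Theorem~\ref{thm:oneshot}, the function $PT\Psi[V_t']$ extends to $0\le\im t\le n/2$, with norm at most
\begin{equation}
\exp\left[\left(c'-\mu\delta+\lambda N_S-\tfrac1n\log M\right)\im t\right]\le e^{-(\mu\delta/4)\im t}\label{eq:decay}
\end{equation}
for large $n$.

Now fix a real $t$. By \eqref{eq:symbol}, the symbol of $\tilde V^\dagger V'_t$ is $e^q$, with $q$ analytic in $(\epsilon,t/n)$. We have $q=0$ at $t=0$ for every $\epsilon$. By \eqref{eq:kkt2}, the derivative of $q$ with respect to $t/n$ vanishes at the origin. Thus $q=O(n^{-3/2})$, and Lemma~\ref{lem:symbol} gives $\|\tilde V^\dagger V_t'-I\|_L=O(n^{-3/2})$. The isometries $U_i$ preserve inner products, so
\begin{equation}
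\langle\Psi[\tilde V]|\Psi[V_t']\rangle-1=\sum_{i=1}^n\langle\Psi_i[\tilde V]|\tilde V^\dagger V_t'-I|\Psi_i[V_t']\rangle\to0
\end{equation}
by \eqref{eq:sum}. Hence $\|\Psi[V_t']-\Psi[\tilde V]\|\to0$.

Suppose that $\|PT\Psi[\tilde V]\|\to a>0$ along a subsequence, and let $\xi_n$ be the unit vector parallel to $PT\Psi[\tilde V]$. Then $\langle\xi_n|PT\Psi[V_t']\rangle\to a$ for every real $t$. This limit is the Fourier transform of a point mass at zero, which contradicts \eqref{eq:decay} and Lemma~\ref{lem:hardy}.
\end{proof}

\textbf{Step 2: One channel use.} Define
\begin{equation}
V_\tau\equiv e^{i\tau(K-c)}\,V\,e^{i\tau Q_A}\,e^{-i\tau\lambda\hN}.
\end{equation}
By \eqref{eq:kkt}, the derivative of $V_\tau$ at zero is $i\Delta$, and $V^\dagger\Delta=0$. Put $k\equiv V^\dagger(K-c)V=\lambda\hN-Q_A$. Then $V^\dagger(K-c)^2V=k^2+W$, and multiplying out gives
\begin{equation}
V^\dagger V_\tau=I-\tfrac{\tau^2}2W+i\tfrac{\tau^2}2D+O(\tau^3),\qquad D\equiv i\lambda[\hN,Q_A].
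\end{equation}
Here and in the next display, the expansion is in a fixed coherent-state expectation. Consequently
\begin{equation}
V_\sigma^\dagger V_\tau=I-\tfrac12(\tau-\sigma)^2W+\tfrac i2(\tau^2-\sigma^2)D+O(|\sigma|^3+|\tau|^3).\label{eq:taylor}
\end{equation}
The operator $D$ is quadratic, and $\Tr\rho D=0$ because $Q_A$ commutes with $\rho$. We cancel it by acting on the environment:
\begin{equation}
\tilde V_t\equiv e^{-it^2G_D/2n}\,V_{t/\sqrt n}.
\end{equation}

Fix real $s,t$, and put $u\equiv t-s$. For real $\omega$ let
\begin{equation}
\mathcal E_\omega\equiv\tilde V_s^\dagger e^{i\omega G_W/n}\tilde V_t-e^{(i\omega-u^2/2)W/n}.
\end{equation}
By \eqref{eq:symbol} and \eqref{eq:taylor}, both terms have symbols $e^q$ with $q=(i\omega-u^2/2)\langle\alpha|W|\alpha\rangle/n$, up to coefficients $O(n^{-3/2})$. Lemma~\ref{lem:symbol} gives the first of the bounds
\begin{equation}
n\|\mathcal E_\omega\|_L\to0\ \text{ for each }\omega,\qquad n\|\mathcal E_\omega-\mathcal E_0\|_L\le{\rm const}\cdot|\omega|.\label{eq:Ebounds}
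\end{equation}
The second is uniform in $n$ and $\omega$. It follows from $|e^{ix}-1|\le|x|$ and the Cauchy--Schwarz inequality, because $W$, $\tilde V_s^\dagger|G_W|\tilde V_s$, and $\tilde V_t^\dagger|G_W|\tilde V_t$ are all at most a constant times $\hN+1$.

Let $\varphi$ be a bounded smooth function whose derivative $\varphi'(w)=\int g(\omega)e^{i\omega w}d\omega$ is a Schwartz function. Then
\begin{equation}
\tilde V_s^\dagger\varphi(w+G_W/n)\tilde V_t-\varphi(w+W/n)e^{-u^2W/2n}=\varphi(w)\mathcal E_0+\int g(\omega)e^{i\omega w}\frac{\mathcal E_\omega-\mathcal E_0}{i\omega}\,d\omega.\label{eq:onestep}
\end{equation}
By \eqref{eq:Ebounds} and dominated convergence, the right side is $o(1/n)$ in $\|\cdot\|_L$, uniformly in $w$.

\medskip
\textbf{Step 3: Domination by a Gaussian kernel.} We claim that for any real $t_1,\dots,t_p$ and complex $b_1,\dots,b_p$,
\begin{equation}
\limsup_n\Big\|\sum_kb_k\,T\Psi[V_{t_k/\sqrt n}]\Big\|^2\le\E\Big|\sum_kb_ke^{it_kZ}\Big|^2.\label{eq:gram}
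\end{equation}
Fix $\delta>0$ and put $v'\equiv v+2\delta$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,v+\delta]$ and to zero on $[v',\infty)$. Define
\begin{equation}
\varphi_{kl}(w)\equiv\chi(w)\,e^{-(v'-w)(t_k-t_l)^2/2}.
\end{equation}
These functions are bounded and have Schwartz derivatives. Let $\mathsf W_i$ be $1/n$ times the sum of $G_W$ over the first $i-1$ environments. It measures the variance that the protocol has spent so far. Set
\begin{equation}
m_i\equiv\sum_{k,l}\bar b_kb_l\,\langle\Psi_i[\tilde V_{t_k}]|\varphi_{kl}(\mathsf W_i)|\Psi_i[\tilde V_{t_l}]\rangle.\label{eq:mi}
\end{equation}
By \eqref{eq:onestep}, $m_{i+1}$ equals the expression \eqref{eq:mi} with $\varphi_{kl}(\mathsf W_i)$ replaced by
\begin{equation}
\chi(\mathsf W_i+W/n)\,e^{-(v'-\mathsf W_i)(t_k-t_l)^2/2},
\end{equation}
up to an error. Here $W$ acts on $A_i$. By \eqref{eq:sum}, the absolute values of the errors add up to $o(1)$.

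For $a\ge0$, any operator $O\ge0$, any vectors $\psi_k$, and a standard normal variable $\zeta$,
\begin{equation}
\sum_{k,l}\bar b_kb_le^{-a(t_k-t_l)^2/2}\langle\psi_k|O|\psi_l\rangle=\E\Big\|O^{1/2}\sum_kb_ke^{i\sqrt a\,t_k\zeta}\psi_k\Big\|^2\ge0.\label{eq:psd}
\end{equation}
Apply this in the spectral decomposition of $\mathsf W_i$, with $a=v'-w$ and $O=\chi(w)-\chi(w+W/n)$. This $O$ is positive semi-definite because $W\ge0$, and it vanishes when $w>v'$. So $m_i$ is nonincreasing apart from the errors, and
\begin{equation}
m_{n+1}\le m_1+o(1)=\sum_{k,l}\bar b_kb_le^{-v'(t_k-t_l)^2/2}+o(1).\label{eq:mfinal}
\end{equation}

We have $\mathsf W_{n+1}=\overline G_W$. By \eqref{eq:psd} again, $m_{n+1}$ can only decrease if we restrict it to the range of $P\equiv\{|\overline G_W-v|<\delta\}$. On that range $\varphi_{kl}=1+O(\delta)$. Hence
\begin{equation}
\Big\|P\sum_kb_k\Psi[\tilde V_{t_k}]\Big\|^2\le m_{n+1}+O(\delta),\label{eq:Pbound}
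\end{equation}
where the implied constant depends only on the $b_k$ and $t_k$.

Finally, $V_{t/\sqrt n}$ and $\tilde V_t$ are small perturbations, and $\Psi[\tilde V_t]=e^{-it^2\overline G_D/2}\Psi[V_{t/\sqrt n}]$. Apply Lemma~\ref{lem:typical} first to $D$, with arbitrarily small tolerance, and then to $W$, whose mean is $v$ by \eqref{eq:vW}. In norm, this gives
\begin{equation}
T\Psi[V_{t/\sqrt n}]=T\Psi[\tilde V_t]+o(1)=TP\Psi[\tilde V_t]+o(1).
\end{equation}
Combining this with \eqref{eq:mfinal} and \eqref{eq:Pbound}, and letting $\delta\to0$, proves \eqref{eq:gram}.

\medskip
\textbf{Step 4: The half-line.} Let $\xi_n$ be the unit vector parallel to $T\Psi[V]$, and put
\begin{equation}
\theta_n(t)\equiv\langle\xi_n|T\Psi[V_{t/\sqrt n}]\rangle.
\end{equation}
Then $|\theta_n(0)|^2\ge1-\varepsilon$. By Theorem~\ref{thm:oneshot} and \eqref{eq:size}, $\theta_n$ extends to $0\le\im t\le\sqrt n/2$ with
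\begin{equation}
|\theta_n(t)|\le\exp\left[(nc+\lambda L-\log M)\im t/\sqrt n\right]\le e^{-r\im t}.
\end{equation}
By \eqref{eq:gram}, $\limsup_n|\theta_n(t)-\theta_n(s)|\le\sqrt v\,|t-s|$ for real $s,t$. A subsequence that converges on the rationals therefore converges on the whole real line, say to $\theta$.

By \eqref{eq:gram} once more, $\sum_kb_ke^{it_kZ}\mapsto\sum_kb_k\theta(t_k)$ is a well-defined functional of norm at most one on a subspace of $L^2$. So $\theta(t)=\E[h(Z)e^{itZ}]$ for some $h$ with $\E|h(Z)|^2\le1$. Lemma~\ref{lem:hardy} shows that $h(Z)=0$ almost surely on $\{Z<r\}$. By the Cauchy--Schwarz inequality,
\begin{equation}
1-\varepsilon\le|\theta(0)|^2=\left|\E[h(Z)1_{Z\ge r}]\right|^2\le\Pr\{Z\ge r\}.
\end{equation}
Thus $r\le\sqrt v\,\Phi^{-1}(\varepsilon)$, which proves the upper bound in \eqref{eq:main} for $M^*_{\rm fb}$.

\begin{remark}
The argument also applies to a finite-dimensional channel with no input constraint, provided that its complementary channel is injective and that its mutual information has a unique maximizer, which has full rank. Set $\hN=0$ and $L=0$, and read ``quadratic'' as ``Hermitian.'' Lemma~\ref{lem:env} is then the injectivity assumption. Equations \eqref{eq:kkt} and \eqref{eq:kkt2} follow from stationarity, as in the last two paragraphs of Appendix~\ref{app:opt}, and Taylor's theorem replaces Lemma~\ref{lem:symbol}. For such channels, the rate of \cite{DTW} is therefore optimal up to $o(\sqrt n)$ even with quantum feedback.
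\end{remark}

\subsection{Achievability}

We use position-based coding in the following form \cite{AJW,OMW}, which is valid in separable Hilbert spaces. Given a state $\tau_{RA}$ with channel output $\tau_{RB}$, a test $0\le\Lambda\le I$ on $RB$, an integer $M$, and $b>0$, there is an entanglement-assisted code with $M$ messages whose channel input is always $\tau_A$ and whose error is at most
\begin{equation}
(1+b)\Tr[(I-\Lambda)\tau_{RB}]+(2+b+b^{-1})M\Tr[\Lambda(\tau_R\otimes\tau_B)].\label{eq:pbc}
\end{equation}
Fix $r<\sqrt v\,\Phi^{-1}(\varepsilon)$, and choose $\delta>0$ such that $\Pr\{Z>r+\lambda\delta\}>1-\varepsilon$. Put $\ell\equiv nC+r\sqrt n$.

\medskip
\textbf{Shared state.} Let $h\equiv\hN-N_S$ and $\mathsf h\equiv n^{-1/2}\sum_ih_i$. Let $H$ be a centered normal variable of variance $s^2\equiv\Var_\rho(\hN)$, independent of $Z$. Choose a smooth real function $f(x)=\int\hat f(u)e^{iux}du$ supported in $[-\delta,0]$, with $\E f(H)^2=1$. Let $\tau$ be the pure state obtained by normalizing
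\begin{equation}
f(\mathsf h)\,\phi^{\otimes n}=\int\hat f(u)\left(e^{iuh/\sqrt n}\phi\right)^{\otimes n}du.\label{eq:filter}
\end{equation}
By the central limit theorem, the norm of this vector tends to one. The state $\tau_A$ obeys the cap exactly. Since the filter is bounded and acts on $A^n$, we also have $\tau_R\le{\rm const}\cdot\rho_R^{\otimes n}$. Let $\psi_n$ be the corresponding unit vector on $R^nB^nE^n$.

By \eqref{eq:split}, the vectors $Vh\phi$ and $JV\phi$ are orthogonal to $V\phi$. Their squared norms are $s^2$ and $v+\lambda^2s^2$, and their inner product is $\lambda s^2$. A second-order Taylor expansion therefore gives
\begin{equation}
\left\langle\phi\left|e^{-iu'h/\sqrt n}V^\dagger e^{itJ/\sqrt n}Ve^{iuh/\sqrt n}\right|\phi\right\rangle^n\to\exp\left[-\tfrac12vt^2-\tfrac12s^2(u-u'+\lambda t)^2\right].
\end{equation}
Integrate against $\overline{\hat f(u')}\hat f(u)$ and use dominated convergence. The characteristic function of $n^{-1/2}\sum_iJ_i$ in $\psi_n$ then tends to $\E[f(H)^2e^{it(Z+\lambda H)}]$. Write $\mathsf Q\equiv\sum_i(Q_{R,i}+Q_{B,i})$ and $\mathsf Q_E\equiv\sum_iQ_{E,i}$. These observables commute, and $\mathsf Q\ge0$ has mean $O(n)$ in $\psi_n$. Since $f$ vanishes below $-\delta$, we conclude that
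\begin{equation}
\liminf_n\Pr\nolimits_{\psi_n}\{\mathsf Q-\mathsf Q_E>\ell,\ \mathsf Q<n^2\}\ge\Pr\{Z>r+\lambda\delta\}>1-\varepsilon.\label{eq:accept}
\end{equation}

\textbf{Test.} For $j=1,\dots,n^2$, let $\Pi_j\equiv\{j-1\le\mathsf Q<j\}$ and $\Pi_j'\equiv\{\mathsf Q_E\le j-\ell\}$. The rank of $\Pi'_j$ is at most $e^{j-\ell}$. Let $\Lambda_j\le\Pi_j$ project onto the support of the $R^nB^n$ marginal of $\Pi_j\Pi_j'\psi_n$. By the Schmidt decomposition, $\Lambda_j$ also has rank at most $e^{j-\ell}$. Moreover,
\begin{equation}
\|\Lambda_j\psi_n\|\ge\|\Lambda_j\Pi_j'\psi_n\|=\|\Pi_j\Pi_j'\psi_n\|.
\end{equation}
So the projection $\Lambda_0\equiv\sum_{j\ge1}\Lambda_j$ accepts $\tau_{RB}$ with at least the probability on the left of \eqref{eq:accept}, while
\begin{equation}
\Tr\left[\Lambda_0\left(\rho_R^{\otimes n}\otimes\rho_B^{\otimes n}\right)\right]\le n^2e^{1-\ell}.
\end{equation}

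It remains to replace $\rho_B^{\otimes n}$ by $\tau_B$. Let $\Xi\equiv\Tr_R[\Lambda_0\,\rho_R^{\otimes n}]\ge0$ and $\Gamma\equiv\{\Xi\le n^3e^{-\ell}\}$. Markov's inequality gives $\Tr[\rho_B^{\otimes n}(I-\Gamma)]\le e/n$.

For fixed $u$, put $\rho_u\equiv e^{iuh/\sqrt n}\rho\,e^{-iuh/\sqrt n}$. The relative entropy of $\rho_u$ with respect to $\rho$ is $\Tr[(\rho_u-\rho)Q_A]$. This is $O(1/n)$, since it is a smooth nonnegative function of $u/\sqrt n$ that vanishes at zero. Data processing for the test $\Gamma$ then gives
\begin{equation}
\Tr\left[\mathcal N(\rho_u)^{\otimes n}(I-\Gamma)\right]=O(1/\log n).
\end{equation}
By \eqref{eq:filter} and dominated convergence, $\|(I-\Gamma)\psi_n\|\to0$.

\medskip
\textbf{Error analysis.} Take $\Lambda\equiv\Gamma\Lambda_0\Gamma$. Its acceptance probability on $\tau_{RB}$ differs from that of $\Lambda_0$ by $o(1)$, and
\begin{equation}
\Tr[\Lambda(\tau_R\otimes\tau_B)]\le{\rm const}\cdot\Tr[\Gamma\Xi\Gamma\tau_B]=O(n^3e^{-\ell}).
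\end{equation}
With $b=1/n$ and $M=\lfloor e^\ell/n^5\rfloor$, the bound \eqref{eq:pbc} is below $\varepsilon$ for large $n$. Letting $r$ increase to $\sqrt v\,\Phi^{-1}(\varepsilon)$ proves the lower bound in \eqref{eq:main} for $M_{\rm ea}^*$. This completes the proof of Theorem~\ref{thm:main}.

\section{Application to Loss, Amplification, and Thermal Noise}\label{sec:app}

Consider a single-mode phase-covariant channel that takes mean photon number $N_S$ to $N'\equiv\kappa N_S+\nu$. Here $\kappa>0$, $\nu\ge\max\{0,\kappa-1\}$, and $(\kappa,\nu)\ne(1,0)$. By uniqueness and phase symmetry, the optimal input is thermal. Put
\begin{equation}
d\equiv\sqrt{(N_S+N'+1)^2-4\kappa N_S(N_S+1)},\qquad N_\pm\equiv\tfrac12\left[d-1\pm(N'-N_S)\right].
\end{equation}
With $g(x)\equiv(x+1)\log(x+1)-x\log x$, the capacity is \cite{HW}
\begin{equation}
C(N_S)=g(N_S)+g(N')-g(N_+)-g(N_-).
\end{equation}
Let $\beta(x)\equiv\log(1+1/x)$, $\beta_0\equiv\beta(N_S)+\beta(N')$, and $y\equiv(N_S-N_-)/d$. Appendix~\ref{app:calc} shows that
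\begin{align}
v={}&N_-(N_-+1)\left[\beta(N_S)-\beta(N_-)+y\beta_0\right]^2+N_+(N_++1)\left[\beta(N')-\beta(N_+)+y\beta_0\right]^2\nonumber\\
&+y(1+y)(2N_+N_-+d)\,\beta_0^2-N_S(N_S+1)\,C'(N_S)^2.\label{eq:explicit}
\end{align}
A term in the first line is omitted when the corresponding $N_\pm$ is zero. For pure loss this reduces to \eqref{eq:loss}. For the quantum-limited amplifier, where $\nu=\kappa-1$, it reduces to
\begin{equation}
v=\kappa(\kappa-1)(N_S+1)\left[\beta\big((\kappa-1)(N_S+1)\big)-\beta(N')\right]^2.\label{eq:amp}
\end{equation}

\subsection{Photon-number constraint}

The occupation constraint of \cite{WW,WRG} lets a code exceed the cap with vanishing probability. For codes without feedback, such a relaxation does not change \eqref{eq:main}. The sender can test whether the cap holds and send the vacuum if it does not. By the gentle measurement lemma this changes the error by $o(1)$, and $\Phi^{-1}$ is continuous.

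A constraint on the mean alone is different. By sending the vacuum for almost a fraction $\varepsilon$ of the messages, one can approach the rate $C(N_S/(1-\varepsilon))$, as observed for unassisted codes in \cite{WW}. Theorem~\ref{thm:main} therefore does not extend to that setting.

\subsection{Comparison with independent squeezed pairs}

Position-based coding with independent two-mode squeezed vacua gives the second-order bound with $v_{\rm mi}$ in place of $v$ \cite{OMW}. The difference is due to fluctuations of the transmitted photon number, which the filter \eqref{eq:filter} suppresses. For pure loss with $\eta=1/2$ and $N_S=1$,
\begin{equation}
v=(\log3)^2\approx1.21,\qquad v_{\rm mi}=(\log3)^2+2(\log2)^2\approx2.17.
\end{equation}
For fixed $\eta$ and $N_S\to\infty$, we have $v_{\rm mi}\to1$, whereas $v\sim1/[\eta(1-\eta)N_S]$. At a fixed error below one half, the blocklength needed to come within a small gap of capacity is asymptotically proportional to the dispersion. The saving relative to the bound with $v_{\rm mi}$ thus grows linearly with the brightness.

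\section{Conclusion}

We have determined the second-order entanglement-assisted rate of every nondegenerate Gaussian channel under a photon cap, and shown that quantum feedback does not improve it. For these channels, this answers the question on assisted communication posed in \cite{WRG}.

The result has two limitations. Its remainder is $o(\sqrt n)$, so it does not determine the third-order term or say whether feedback changes that term. It also excludes channels that transmit a quadrature noiselessly or discard one entirely. It would be interesting to know whether the method extends to unassisted communication over phase-sensitive channels, and to finite-dimensional channels with several optimal inputs, for which feedback can help even classically.

\appendix

\section{Properties of the Optimal Input}\label{app:opt}

We prove Lemma~\ref{lem:opt}. Write $I(\gamma)=H(A)+H(B)-H(E)=H(B)+H(B|E)$ for the mutual information of the centered Gaussian input with covariance matrix $\gamma$. It is continuous, and the constraint set is compact.

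\medskip
\textbf{Uniqueness.} Both $H(B)$ and $H(B|E)$ are concave in the input, and both are maximized at fixed second moments by a Gaussian input \cite{HW,Hbook}. Hence both are concave in $\gamma$. Entropy is strictly concave and $X$ is injective, so $I$ is strictly concave, and its maximizer $\gamma_*$ is unique.

A random displacement of the input does not decrease $H(B|E)$ and strictly increases $H(B)$. So $C$ is strictly increasing and concave, and the constraint is active. If $\lambda>0$ is any supergradient of $C$ at $N_S$, then $\gamma_*$ maximizes $I-\lambda\langle\hN\rangle$ over all covariance matrices.

\medskip
\textbf{Faithfulness.} Perturb $\gamma_*$ to $\gamma_*+\epsilon I$ by independent random displacements with generators $P_j$. For each of the systems $A,B,E$, first-order perturbation theory for the symplectic eigenvalues shows that the entropy changes by $a\,\epsilon\log(1/\epsilon)+O(\epsilon)$. Here $a\epsilon$ is the mean number of photons added to the normal modes that were pure. To first order, this is also the weight that the new state puts outside the support of the old one. If $\Pi_A,\Pi_E$ project onto the old supports, then
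\begin{equation}
a_A=\sum_j\|\Pi_A^\perp P_j\phi\|^2,\qquad a_E=\sum_j\|\Pi_E^\perp VP_j\phi\|^2,\qquad a_B\ge0.
\end{equation}
Since $\Pi_E^\perp V\Pi_A=0$, we have $a_A-a_E=\sum_j\|\Pi_EV\Pi_A^\perp P_j\phi\|^2$. Optimality requires $a_A+a_B-a_E\le0$. Therefore $\Pi_EV\Pi_A^\perp P\phi=0$ for every input quadrature $P$.

Suppose that $\rho$ has a pure normal mode, and let $P$ be one of its quadratures. Then $\Pi_A^\perp P\phi=P\phi$, so $\Pi_EVP\phi=0$, whereas $\Pi_EV\phi=V\phi$. Thus $\langle V\phi|P_B|VP\phi\rangle=0$ for every output quadrature $P_B$. The displacement generated by $P$ then fails to move the output mean, contradicting the injectivity of $X$. So $\rho$ is faithful.

\medskip
\textbf{Stationarity.} The faithful covariance matrices form an open set on which $I$ is smooth. The first variation of $I$ is that of the expectation of $Q_A+V^\dagger KV$, with this operator held fixed. At $\gamma_*$, the quadratic operator $Q_A+V^\dagger KV-\lambda\hN$ must therefore be a constant. Its expectation in $\rho$ is $c$, which proves \eqref{eq:kkt}. That equation determines $\lambda$, so the supergradient is unique and $C$ is differentiable.

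\medskip
\textbf{Perturbation.} Let $\gamma_\mu$ maximize $I-\lambda\langle\hN\rangle-\mu\langle D\rangle$ over a small closed ball of faithful covariance matrices around $\gamma_*$. By uniqueness, $\gamma_\mu\to\gamma_*$ as $\mu\to0$. For small $\mu$ the maximizer is thus interior, and stationarity gives \eqref{eq:kkt2} with $c'$ equal to the maximum value. Finally, $c'\le c-\mu\langle D\rangle_{\gamma_\mu}=c+o(\mu)$, because $\langle D\rangle_{\gamma_*}=0$. \ \rule{0.5em}{0.5em}

\section{Calculation of the Assisted Dispersion}\label{app:calc}

For the channels of Section~\ref{sec:app}, $\rho_{RB}$ is a two-mode squeezed product of thermal states \cite{HW}. Its normal modes $c_\mp$ have number operators $\hat m_\mp$ with means $N_\mp$, and $d=N_++N_-+1$. In terms of these modes, $\hN_R=\hat m_-+\hat p$ and $\hN_B=\hat m_++\hat p$, where
\begin{equation}
\hat p=y(\hat m_-+\hat m_++1)+\sqrt{y(1+y)}\,\big(c_-c_++c_-^\dagger c_+^\dagger\big).
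\end{equation}
The squeezing parameter $y$ is fixed by $N_S=N_-+yd$. Up to a constant, $\log\rho_{RB}-\log(\rho_R\otimes\rho_B)$ equals
\begin{equation}
[\beta(N_S)-\beta(N_-)]\hat m_-+[\beta(N')-\beta(N_+)]\hat m_++\beta_0\hat p.
\end{equation}
The operators $\hat m_-$, $\hat m_+$, and $c_-c_++c_-^\dagger c_+^\dagger$ are uncorrelated. Their variances are $N_-(N_-+1)$, $N_+(N_++1)$, and $2N_+N_-+d$. Together with $\Var_\rho(\hN)=N_S(N_S+1)$, this gives \eqref{eq:explicit}.

For the quantum-limited channels it is quicker to use \eqref{eq:vW}, since $W$ is then the variance of $K$ conditional on the input photon number $j$. For pure loss, $\hN_B=j-\hN_E$ is binomial with variance $j\eta(1-\eta)$, which gives \eqref{eq:loss}. For the amplifier, $\hN_E=\hN_B-j$ is negative binomial with variance $(j+1)\kappa(\kappa-1)$, which gives \eqref{eq:amp}.

\end{document}
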